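# A Frank-Copula Bound for the Kolmogorov-Smirnov Test with Dependently Double-Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For double-truncated lifespans, the null distribution of the bivariate Kolmogorov-Smirnov statistic depends on the copula, both margins and the study window. We ask how large truncation can make it. Let $c$ be the copula density, $\alpha$ the observation probability and $\beta$ the infimum of $(\partial_u\partial_v\log c)/(2c)$. For all margins, windows and sample sizes, each one-sided statistic is stochastically bounded by that of an untruncated sample from the Frank copula with parameter $\alpha\beta$. For no copula can $\beta$ be increased. In particular, the one-sided critical values for two independent uniforms remain valid for all margins if and only if $c$ is totally positive. Under independent truncation, the null distribution increases with the study length, for every birth distribution, if and only if the lifespan is exponential. We also find the least favourable distribution for a given size of the risk set. It yields explicit conservative critical values for the two-sided test with estimated parameters, which we evaluate for 55,000 German enterprise lifespans.

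## 1 Introduction

Inference for truncated lifespans is well developed under independent truncation (Woodroofe, 1985; Efron and Petrosian, 1999). Copula models for dependent truncation are studied by Emura and Pan (2020), Moreira et al. (2021) and Toparkus and Weißbach (2023). Goodness-of-fit tests for such data are usually calibrated by resampling, as in Escanciano and de Uña-Álvarez (2026).

In interval sampling, units are born during a period of length $G$ and are recorded only if they die during a subsequent study of length $s$. The lifespan $X$ and the age $T$ at the study start are then observed on a parallelogram. Toparkus and Weißbach (2025) construct a bivariate Kolmogorov-Smirnov (KS) test on this support. Its critical value must be simulated anew for each model, in their example from a covariance matrix with $4.2\cdot10^{13}$ entries. This leaves open how the critical value depends on the design, and which design is the worst.

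Our main result is that, for a given copula, the margins and the window can be replaced by the observation probability $\alpha$ alone. The copula enters through one number $\beta$, and truncation multiplies that number by $\alpha$. The Frank copula with parameter $\alpha\beta$ bounds the null distribution, and the constant is optimal for every copula (Theorem 1). For an arbitrary copula, the worst case is determined by the largest risk set (Theorem 2). Both bounds carry over to estimated parameters, and with small risk sets the test is nearly univariate (Theorem 3). Finally, monotonicity of the critical value in the study length characterises the exponential distribution (Theorem 4). Theorems 1, 2 and 4 hold for every sample size.

The closest earlier work is Adler and Brown (1986), continued in Adler et al. (1990). They use Slepian's inequality to show that, in the Gaussian limit, the uniform distribution on the antidiagonal is least favourable among all bivariate distributions. We use their idea of matching quadrants of equal probability. Finite-sample bounds that likewise ignore the design are given by Naaman (2021) and Jacobs et al. (2025). Justel et al. (1997) obtain a distribution-free, but different, statistic by transforming to two independent uniforms. The function $\partial_u\partial_v\log c$ is the local dependence function of Holland and Wang (1987). Sukeda and Sei (2024) study its ratio to $c$ and note that the ratio is constant for the Frank copula. That the Frank family is closed under right truncation is also known (Hofert, 2021). To our knowledge, this ratio has not been related to the KS statistic before.

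Section 2 describes the design and the statistic. Section 3 gives a criterion for comparing two null distributions, and Section 4 derives the bounds. Section 5 treats exponential lifespans and the German enterprise data.

## 2 Population model, sampling design and test statistic

Each unit has a lifespan $X\ge0$ and an age $T\in[0,G]$ at the study start, with distribution functions $F^X$, $F^T$ and copula $C$. Of $n$ independent latent units, we observe the $M_n$ units in
$$D:=\{(x,t)\mid 0<t\le x\le t+s,\ t\le G\}.$$
We allow $s=\infty$, which is left truncation. Let $\alpha:=P((X,T)\in D)$. We assume throughout:

**(A1)** $F^X$ and $F^T$ are continuous, and $\alpha>0$.

Given $M_n=m$, the observations are a simple random sample from the continuous distribution function
$$F^{\rm obs}(x,t):=P(X\le x,\ T\le t,\ (X,T)\in D)/\alpha .$$

For any bivariate distribution function $F$, write $H(t):=F(\infty,t)$, and let $F_m$ be the empirical distribution function of $m$ draws. The one-sided KS statistics are
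$$\delta_m^{\pm}(F):=\sup_{x,t}\ \pm\{F_m(x,t)-F(x,t)\}.$$
For a fully specified hypothesis, with $n$ estimated by $M_n/\alpha$, the statistic of Toparkus and Weißbach (2025) is $\sqrt{\alpha m}\,\max\{\delta_m^+(F^{\rm obs}),\delta_m^-(F^{\rm obs})\}$.

We write $F\preceq\tilde F$ if
$$P(\delta_m^\pm(F)>y)\le P(\delta_m^\pm(\tilde F)>y)\quad\text{for both signs, all } m\ge1 \text{ and all } y.$$
All one-sided critical values for $\tilde F$ are then valid for $F$. For the two-sided test,
$$P\big(\max\{\delta_m^+(F),\delta_m^-(F)\}>y\big)\le P(\delta_m^+(\tilde F)>y)+P(\delta_m^-(\tilde F)>y).\tag{1}$$
By Donsker's theorem, $\sqrt m\,\delta^\pm_m(F)$ converges in distribution to the supremum of the $F$-Brownian bridge $\mathbb B_F$. Stochastic order is preserved under weak convergence, so $F\preceq\tilde F$ also orders $\sup\mathbb B_F$ and $\sup\mathbb B_{\tilde F}$.

## 3 Comparison of two null distributions

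The following lemma combines the matching of Adler and Brown (1986) with the standard fact that orthant orders are preserved under convolution. Its condition is essentially the left-tail-decreasing order of Avérous and Dortet-Bernadet (2000).

**Lemma 3.1.** *Let $F,\tilde F$ be bivariate distribution functions and let $\kappa:\mathbb R\to[-\infty,\infty]$ be nondecreasing. Suppose that for every $(x,t)$ there is an $\tilde x\in[-\infty,\infty]$ such that*
$$F(x,t')\ge\tilde F(\tilde x,\kappa(t'))\quad\text{for all } t'\le t,\text{ with equality for } t'=t.\tag{2}$$
*Then $F\preceq\tilde F$.*

**Proof.** Take points $(x_j,t_j)$ with $t_1\le\dots\le t_k$. Let $Q_j$ and $\tilde Q_j$ be the lower left quadrants with corners $(x_j,t_j)$ and $(\tilde x_j,\kappa(t_j))$. Let $P$ and $\tilde P$ be the two distributions. By (2), $P(Q_j)=\tilde P(\tilde Q_j)=:p_j$, and for $j<l$,
$$P(Q_j\cap Q_l)=\min\{p_j,F(x_l,t_j)\}\ge\min\{p_j,\tilde F(\tilde x_l,\kappa(t_j))\}=\tilde P(\tilde Q_j\cap\tilde Q_l).$$
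For fixed $j$, the sets $Q_j\cap Q_l$ with $l>j$ share their upper edge and are therefore nested. Hence, with an empty maximum equal to zero,
$$P\Big(\bigcap_jQ_j\Big)=\min_lP(Q_1\cap Q_l),\qquad P\Big(\bigcup_jQ_j\Big)=\sum_j\Big[p_j-\max_{l>j}P(Q_j\cap Q_l)\Big].$$
The same formulas hold for the $\tilde Q_j$ and for every subfamily. So intersections are at least as probable under $P$ as under $\tilde P$, and unions are at most as probable.

For the indicator vectors $Y=(1_{Q_j})_j$ and $\tilde Y=(1_{\tilde Q_j})_j$, this means that
$$P(Y\le b)\ge\tilde P(\tilde Y\le b)\quad\text{and}\quad P(Y\ge b)\ge\tilde P(\tilde Y\ge b)\qquad\text{for all }b\in\mathbb R^k.$$
Both inequalities pass to sums of $m$ independent copies: exchange one summand at a time, conditionally on the others. The choice $b_j=m(p_j\pm y)$ gives
$$P\big(\max_j\pm(F_m-F)(x_j,t_j)\le y\big)\ge P(\delta_m^\pm(\tilde F)\le y).$$
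Now let the points exhaust $\mathbb Q^2$ and use right-continuity. ∎

The thresholds $b_j$ may be any function of $p_j$. The comparison therefore also applies, given $M_n$, to the version of the statistic with known $n$.

For $\gamma\in\mathbb R$, put $g_\gamma(r):=\int_0^re^{-\gamma w}\,dw$. The Frank copula $C^{\rm Fr}_\gamma$ is defined by
$$g_\gamma\big(C_\gamma^{\rm Fr}(u,v)\big)=g_\gamma(u)\,g_\gamma(v)/g_\gamma(1),\tag{3}$$
and $C^{\rm Fr}_0$ is the product copula $\Pi$.

**Corollary 3.1.** *Let $F$ be continuous and put $\rho(x,t):=g_\gamma(F(x,t))/g_\gamma(H(t))$ where $H(t)>0$. If $\rho$ is nonincreasing in $t$ for every $x$, then $F\preceq C^{\rm Fr}_\gamma$. If it is nondecreasing in $t$ for every $x$, then $C^{\rm Fr}_\gamma\preceq F$.*

**Proof.** Write $g=g_\gamma$. Points whose second margin has value zero satisfy (2) trivially.

In the first case, take $\kappa=H$ and define $\tilde x$ by $g(\tilde x)/g(1)=\rho(x,t)$. For $t'\le t$, (3) gives
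$$g\big(C^{\rm Fr}_\gamma(\tilde x,H(t'))\big)=\rho(x,t)\,g(H(t'))\le g(F(x,t')),$$
with equality at $t'=t$.

In the second case, exchange the roles and let $\kappa$ be the quantile function of $H$. Given $(u,v)$, continuity provides $\tilde x$ with $\rho(\tilde x,\kappa(v))=g(u)/g(1)$. Then $g(F(\tilde x,\kappa(v')))\le g(u)g(v')/g(1)$ for $v'\le v$, with equality at $v'=v$. ∎

## 4 Bounds for the distribution of the test statistic under $H_0$

Sections 4.1 and 4.2 treat the hypothesis as fully specified. Section 4.3 allows an estimated parameter.

### 4.1 Given copula, arbitrary margins

Here we assume:

**(A2)** $C$ has a positive, twice continuously differentiable density $c$ on $(0,1)^2$.

Define
$$\beta_C:=\inf_{(0,1)^2}\frac{\partial_u\partial_v\log c(u,v)}{2\,c(u,v)}\ \in[-\infty,\infty).$$
Differentiating (3) shows that the Frank density is $\exp\{2\gamma C^{\rm Fr}_\gamma(u,v)-\gamma u-\gamma v\}/g_\gamma(1)$. For this copula, the ratio above therefore equals $\gamma$ everywhere.

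The next lemma turns the local bound on $c$ into a global property of the truncated distribution function. The proof is in Appendix A.

**Lemma 4.1.** *Assume (A2). Let $R\subset(0,1)^2$ have mass $\alpha=\int_Rc>0$, and let $F$ have density $c\,1_R/\alpha$. For $\beta\in\mathbb R$, define $\rho$ as in Corollary 3.1 with $\gamma=\alpha\beta$.*

*(a) Let $R=\{(u,v)\mid a(v)<u\le b(v)\}$ with nondecreasing functions $a\le b$ taking values in $[0,1]$. If $\beta\le\beta_C$, then $\rho(u,v)$ is nonincreasing in $v$.*

*(b) Let $R$ be a closed rectangle on which $\partial_u\partial_v\log c\le2\beta c$. Then $\rho(u,v)$ is nondecreasing in $v$.*

**Theorem 1.** *Assume (A1) and (A2), and let $\beta\in\mathbb R$.*

*(a) If $\beta\le\beta_C$, then for all margins and all $s$ and $G$,*
$$F^{\rm obs}\preceq C^{\rm Fr}_{\alpha\beta}.$$

*(b) Let $\beta>\beta_C$ and $s<G$. For every sufficiently small $\alpha>0$ there are margins with observation probability $\alpha$ such that $C^{\rm Fr}_{\alpha\beta}\preceq F^{\rm obs}$. For these margins, the bound in (a) fails for $\delta_m^+$ at every sample size $m$.*

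*(c) Let $C=C^{\rm Fr}_\beta$ and $s<G$. For every $\alpha\in(0,1)$ there are margins with observation probability $\alpha$ such that $\delta^\pm_m(F^{\rm obs})$ and $\delta^\pm_m(C^{\rm Fr}_{\alpha\beta})$ have the same distribution for all $m$.*

**Proof.** (a) Put $U=F^X(X)$ and $V=F^T(T)$. Let $q$ be the quantile function of $T$, so that $T=q(V)$ almost surely. The functions
$$a(v):=F^X(q(v)),\qquad b(v):=F^X(q(v)+s)$$
are nondecreasing. Almost surely, observation implies $a(V)\le U\le b(V)$ and is implied by $a(V)<U<b(V)$. The graphs of $a$ and $b$ have probability zero. Hence $F^{\rm obs}(x,t)=F(F^X(x),F^T(t))$ with $F$ as in Lemma 4.1(a). The monotonicity of $\rho$ carries over to $F^{\rm obs}$, and Corollary 3.1 applies.

(b) We first show that any rectangle $R=[u_0,u_1]\times[v_0,v_1]\subset(0,1)^2$ can be the observed region. Put $d:=\min(s,G-s)/4$ and choose continuous margins as follows:

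- $X$ has masses $u_0$, $u_1-u_0$, $1-u_1$ on $(0,d)$, $(s+2d,s+3d)$, $(G+s,\infty)$.
- $T$ has masses $v_0$, $v_1-v_0$, $1-v_1$ on $(d,2d)$, $(3d,4d)$, $(s+3d,G)$.

A unit is then observed exactly when both variables lie in their middle intervals, that is, when $(U,V)\in R$.

Choose $\beta'\in(\beta_C,\beta)$. By continuity, $\partial_u\partial_v\log c\le2\beta'c\le 2\beta c$ on some rectangle. Its subrectangles have every sufficiently small mass $\alpha$. For the corresponding margins, Lemma 4.1(b) and Corollary 3.1 give both $C^{\rm Fr}_{\alpha\beta}\preceq F^{\rm obs}$ and $C^{\rm Fr}_{\alpha\beta'}\preceq F^{\rm obs}$.

It remains to separate these two Frank laws for each $m$. Let $0<r<1/m$, and let $(U^*,V^*)$ be the componentwise maximum of $m$ draws from $C_\gamma^{\rm Fr}$. Then $\delta_m^+>1-r$ exactly when $C_\gamma^{\rm Fr}(U^*,V^*)<r$. The maximum has distribution function $(C^{\rm Fr}_\gamma)^m$, and (3) gives $\partial_vC^{\rm Fr}_\gamma=g_{-\gamma}(C^{\rm Fr}_\gamma)/g_{-\gamma}(v)$. Distinguishing $V^*\le r$ from $V^*=v>r$, we obtain
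$$P\big(\delta_m^+(C_\gamma^{\rm Fr})>1-r\big)=r^m+m\,r^{m-1}\int_r^1\frac{\int_0^re^{\gamma w}\,dw}{\int_0^ve^{\gamma w}\,dw}\,dv .$$
This is strictly decreasing in $\gamma$. Since $\alpha\beta'<\alpha\beta$, the tail of $\delta_m^+(F^{\rm obs})$ at $1-r$ strictly exceeds that of $\delta_m^+(C^{\rm Fr}_{\alpha\beta})$.

(c) Use the margins above for a rectangle of mass $\alpha$. Part (a) gives $F^{\rm obs}\preceq C^{\rm Fr}_{\alpha\beta}$. Lemma 4.1(b) and Corollary 3.1 give the reverse relation. ∎

Under (A2), $c$ is totally positive of order two (TP2) exactly when $\partial_u\partial_v\log c\ge0$. The case $\beta=0$ thus gives:

**Corollary 4.1.** *Assume (A2) and $s<G$. Then $F^{\rm obs}\preceq\Pi$ for all margins satisfying (A1) if and only if $c$ is TP2.*

### 4.2 Given risk set, arbitrary copula

A short study restricts the null distribution whatever the copula. The relevant quantity is the largest proportion of observed units that are at risk at the same age,
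$$\ell:=\sup_t P\big(T\le t<X\mid (X,T)\in D\big).$$
Let $\mathbb U_m(b)$ be the empirical distribution function of $m$ standard uniforms at $b$, minus $b$. Put
$$\Delta^\pm_{m,\ell}:=\sup_{0\le a\le\ell,\ a\le b\le1}\pm\{\mathbb U_m(b)-\mathbb U_m(a)\}.$$
For $\ell=0$ this is the univariate one-sided KS statistic. For $\ell=1$ its scaled limit is the supremum of the extremal process of Adler and Brown (1986).

**Theorem 2.** *Under (A1), for both signs and all $m$ and $y$,*
$$P(\Delta_{m,0}^\pm>y)\le P(\delta_m^\pm(F^{\rm obs})>y)\le P(\Delta_{m,\ell}^\pm>y).$$
*For all $s$, $G$ and $\ell$, there is a population that attains the upper bound for all $m$ and $y$.*

**Proof.** The lower bound follows by restricting the supremum to $x=\infty$.

For the extremal population, let $\xi$ be standard uniform and $d:=\min(G,s/2)$. Set $T=d\xi$. Set $X=d(2-\xi)$ if $\xi\le\ell$, and $X=T$ otherwise. This distribution $\tilde F$ lives on $D$, has continuous margins and has largest risk set $\ell$.

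In terms of $\xi$, and up to endpoints, the events $\{X\le\tilde x\}$ are the intervals $[\ell,b]$ with $b\ge\ell$ and $[a,1]$ with $a\le\ell$. The quadrants are therefore exactly the intervals with left endpoint at most $\ell$. Hence $\delta_m^\pm(\tilde F)$ is distributed as $\Delta^\pm_{m,\ell}$.

Now apply Lemma 3.1 to $F=F^{\rm obs}$ with $\kappa(t)=d\,H(t)$. Given $(x,t)$, put $a:=\min\{\ell,\,H(t)-F(x,t)\}$. Choose $\tilde x$ so that the quadrant at $(\tilde x,\kappa(t))$ is the interval $[a,a+F(x,t)]$. For $t'\le t$,
$$\tilde F(\tilde x,\kappa(t'))=\min\{F(x,t),\,(H(t')-a)_+\},$$
which equals $F(x,t)$ at $t'=t$.

If $x\le t'$, then $F(x,t')=F(x,t)$, because observed units have $T\le X$. If $x>t'$, then $H(t')-F(x,t')$ is the observed probability of $\{T\le t',X>x\}$. This is at most $\ell$ and at most $H(t)-F(x,t)$, so $F(x,t')\ge H(t')-a$. In both cases (2) holds. ∎

Let $\mathbb B$ be the standard Brownian bridge. The limit of $\sqrt m\,\Delta^\pm_{m,\ell}$ is
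$$\Delta_\ell:=\sup_{0\le a\le\ell,\ a\le b\le1}\{\mathbb B(b)-\mathbb B(a)\}.$$
Its tail is bounded in Appendix B, with $\Phi$ and $\varphi$ the standard normal distribution function and density.

**Lemma 4.2.** *For $z>0$ and $\zeta:=2z\sqrt\ell$,*
$$P(\Delta_\ell>z)\le p_\ell(z):=2\{(1+\zeta^2)\Phi(\zeta)+\zeta\varphi(\zeta)\}\,e^{-2z^2}.$$

For $\ell=0$ the bound is Smirnov's exact tail $e^{-2z^2}$.

### 4.3 Estimation of $\boldsymbol\theta_0$ and $n$

For a composite hypothesis, the infimum of the KS distance over the hypothesis is at most the distance to the true model. If all copulas in the hypothesis satisfy (A2) and are TP2, Theorem 1(a) and (1) with $\tilde F=\Pi$ therefore give a minimum-distance test that holds its level for every $n$.

We now turn to the plug-in statistic. Let the population have density $f_{\boldsymbol\theta}$ and observation probability $\alpha_{\boldsymbol\theta}$. Let $P^{\rm obs}$ be the observed distribution at $\boldsymbol\theta_0$. Its score is $\psi=\dot f_{\boldsymbol\theta_0}/f_{\boldsymbol\theta_0}-\dot\alpha_{\boldsymbol\theta_0}/\alpha_{\boldsymbol\theta_0}$, with information $I=\int\psi\psi^{\rm T}dP^{\rm obs}$.

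**(A3)** Assumptions (A1)–(A5) of Toparkus and Weißbach (2025) hold, $I$ is nonsingular, and $\hat{\boldsymbol\theta}_n$ has the influence function $(\alpha I)^{-1}\psi\,1_D$ of the maximum likelihood estimator.

Put $e:=(1,(I^{-1/2}\psi)^{\rm T})^{\rm T}$ and $\mu(Q):=\int_Qe\,dP^{\rm obs}$. Their assumptions include a bounded influence function, so $L:=\sup_D\|e\|<\infty$. By their Theorem 1 and the accompanying covariance formula,
$$\sqrt{M_n}\ \sup_{x,t}\big|F_{M_n}(x,t)-F^{\rm obs}_{\hat{\boldsymbol\theta}_n}(x,t)\big|\ \xrightarrow{d}\ \|\mathbb Z\|:=\sup_Q|\mathbb Z(Q)|.\tag{4}$$
Here $\mathbb Z$ is the centred Gaussian process on quadrants with covariance $P^{\rm obs}(Q\cap Q')-\mu(Q)^{\rm T}\mu(Q')$. The left side of (4) is their statistic divided by $\sqrt{\alpha_{\hat{\boldsymbol\theta}_n}}$.

Let $\mathbb Y(t):=\mathbb Z(\{T\le t\})$. Then $\|\mathbb Y\|$ is the limit of the univariate KS statistic of the observed birth dates, with the same estimate.

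**Theorem 3.** *Assume (A1) and (A3).*

*(a) For $z>0$, $P(\|\mathbb Z\|>z)\le2p_\ell(z)$. Under (A2) and for $\beta\le\beta_C$, also $P(\|\mathbb Z\|>z)\le2P(\sup\mathbb B_{C^{\rm Fr}_{\alpha\beta}}>z)$.*

*(b) We have $\|\mathbb Z\|\ge\|\mathbb Y\|$ and $\mathbb E\big[\|\mathbb Z\|-\|\mathbb Y\|\big]\le2(1+2L)\sqrt{2\ell/\pi}$.*

**Proof.** (a) Let $\xi$ be an independent standard normal vector. The process $\mathbb Z(Q)+(0,\xi^{\rm T})\mu(Q)$ has the covariance of $\mathbb B_{F^{\rm obs}}$. By Anderson (1955), adding an independent vector to a centred Gaussian vector cannot increase the probability of a symmetric convex set. Thus
$$P(\|\mathbb Z\|>z)\le P(\|\mathbb B_{F^{\rm obs}}\|>z)\le2P(\sup\mathbb B_{F^{\rm obs}}>z).$$
Apply Theorem 2 with Lemma 4.2, or Theorem 1(a).

(b) Since observed units have $T\le X$, it suffices to consider corners with $x\ge t$. For such a quadrant $Q$, put $v:=H(t)$ and $r:=v-P^{\rm obs}(Q)\in[0,\ell]$. Let $Q'$ be another one, with $t'\ge t$.

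If $x'\ge x$, then $Q\subset Q'$ and $P^{\rm obs}(Q\triangle Q')=(v'-v)-(r'-r)$. If $x'<x$, then $Q'\setminus Q\subset\{t<T\le t'\}$, so
$$P^{\rm obs}(Q\triangle Q')\le P^{\rm obs}(Q)-P^{\rm obs}(Q')+2(v'-v)=(v'-v)+(r'-r).$$
In both cases $P^{\rm obs}(Q\triangle Q')\le|v-v'|+|r-r'|$.

The vector $\nu:=\mu(\{t<T\le t'\})$ has norm at most $L|v-v'|$, and it differs from $\mu(Q')-\mu(Q)$ by at most $2L\ell$ in norm. Hence $\|\mu(Q')-\mu(Q)\|^2\ge\|\nu\|^2-4L^2\ell|v-v'|$. As $\operatorname{Var}\{\mathbb Y(t')-\mathbb Y(t)\}=|v-v'|-\|\nu\|^2$, it follows that
$$\operatorname{Var}\{\mathbb Z(Q')-\mathbb Z(Q)\}\le\operatorname{Var}\{\mathbb Y(t')-\mathbb Y(t)\}+|r-r'|+4L^2\ell\,|v-v'|.$$
The right side is the increment variance of $\mathbb Y(t)+W_1(r)+2L\sqrt\ell\,W_2(v)$, where $W_1,W_2$ are Brownian motions independent of each other and of $\mathbb Y$.

By the Sudakov-Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3), the centred Gaussian process with the smaller increment variances has the smaller expected supremum. Therefore
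$$\mathbb E\sup\mathbb Z\le\mathbb E\sup\mathbb Y+(1+2L)\sqrt{2\ell/\pi}.$$
Finally, $\mathbb Y$ is a restriction of $\mathbb Z$, so
$$0\le\|\mathbb Z\|-\|\mathbb Y\|\le\sum_\pm\{\sup(\pm\mathbb Z)-\sup(\pm\mathbb Y)\}.$$
Take expectations and use symmetry. ∎

### 4.4 Computation of critical value

For a fully specified hypothesis, Theorem 2 and (1) reduce the simulation to one dimension. Up to Monte Carlo error, the resulting critical value is valid for every $m$.

---
**Algorithm 1:** Critical value from the risk set

---
1. Compute $\ell$ under the hypothesis.
2. Repeatedly draw and sort $m$ standard uniforms. Obtain $\Delta^+_{m,\ell}$ and $\Delta^-_{m,\ell}$ in one pass over $b$, keeping the infimum and supremum of $\mathbb U_m$ on $[0,\min(b,\ell)]$.
3. Find the smallest $y$ for which the two exceedance frequencies sum to at most the level.
4. Multiply $y$ by $\sqrt{\alpha m}$.

---

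For large samples, with known or estimated parameter, no simulation is needed. One solves $2p_\ell(z)=\text{level}$ and multiplies $z$ by $\sqrt\alpha$.

## 5 Testing the exponential distribution

### 5.1 Independent truncation: Product copula

For $C=\Pi$, Theorems 1 and 2 place the one-sided null distribution between the univariate one and that of two independent uniforms. One may expect it to move upwards as the parallelogram widens. This turns out to be specific to a constant hazard.

**Theorem 4.** *Let $X$ and $T$ be independent, and let $X$ have a positive continuous density $f$ on $[0,\infty)$. Write $F_s$ for $F^{\rm obs}$ with study length $s$. The following are equivalent:*

*(i) $X$ is exponentially distributed.*

*(ii) $F_{s_1}\preceq F_{s_2}$ for all $s_1<s_2$, all $G$ and all continuous $F^T$.*

*If $X$ is exponential and $T$ is uniform on $[0,G]$, then $F^{\rm obs}$ moreover decreases in $G$ with respect to $\preceq$.*

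**Proof.** (i)⇒(ii). Let $\theta$ be the rate. Then $F_s(x,t)=\int_0^tK_s(x-\tau)\,dH(\tau)$, where $dH(\tau)\propto e^{-\theta\tau}dF^T(\tau)$ does not depend on $s$, and
$$K_s(y):=\min\Big\{1,\frac{(1-e^{-\theta y})_+}{1-e^{-\theta s}}\Big\}.$$
Given $(x,t)$, choose $\tilde x\in[0,\infty]$ with $F_{s_2}(\tilde x,t)=F_{s_1}(x,t)$. The function
$$w\mapsto\frac{1-e^{-\theta x}w}{1-e^{-\theta s_1}}-\frac{1-e^{-\theta\tilde x}w}{1-e^{-\theta s_2}}$$
is affine and positive at $w=0$. Setting $w=e^{\theta\tau}$ shows that $K_{s_1}(x-\tau)-K_{s_2}(\tilde x-\tau)$ is first nonnegative and then nonpositive in $\tau$. Its $H$-integral over $[0,t]$ is zero, so its integral over $[0,t']$ is nonnegative for $t'\le t$. This is (2) with $\kappa(t)=t$.

For uniform births, write $H_G$ for $H$. Then
$$F^{\rm obs}(x,t)=\int_0^{H_G(t)}K_s(x-q_G(v))\,dv,\qquad q_G(v)=-\theta^{-1}\log\{1-(1-e^{-\theta G})v\}.$$
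For $G_1<G_2$, the difference $q_{G_2}-q_{G_1}$ is increasing. So $K_s(x-q_{G_2}(v))-K_s(\tilde x-q_{G_1}(v))$ has the same sign pattern in $v$ as above. Lemma 3.1 applies with $\kappa=q_{G_1}\circ H_{G_2}$.

(ii)⇒(i). Let $T$ be uniform on $[t_1,t_1+\varepsilon]\cup[t_2,t_2+\varepsilon]$, where $t_2>t_1+\varepsilon+s_2$. Under study length $s_i$, let $w_i$ be the observed mass of the first interval, and let $Z_i:=F_{s_i}(X,T)$ for one observed unit. Since $\delta_1^+(F_{s_i})=1-Z_i$, statement (ii) gives
$$P(Z_1\le w_2)\le P(Z_2\le w_2)=w_2.\tag{5}$$
The equality holds because observed units from the second interval exceed all those from the first in both coordinates, so that they have $Z_2>w_2$ almost surely.

Suppose $w_1\ne w_2$. Then $w_2=F_{s_1}(\infty,t)$ for some $t$ in the interior of one of the two intervals. Under $s_1$, the event $\{T\le t\}$ has probability $w_2$ and implies $Z_1\le w_2$. Also $F_{s_1}(t,t)<w_2$. By continuity, $Z_1\le w_2$ therefore holds on $\{t<T\le X<t+\eta\}$ as well, for small $\eta$. This event has positive probability, which contradicts (5). Thus $w_1=w_2$.

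Letting $\varepsilon\to0$, we find that
$$\frac{F^X(t_1+s)-F^X(t_1)}{F^X(t_2+s)-F^X(t_2)}$$
is constant in $s\in(0,t_2-t_1)$. Differentiation gives $f(t_1+s)/f(t_1)=f(t_2+s)/f(t_2)$. Use this with $t_1=0$ and with $t_1=t$, for the same large $t_2$. Then $f(t+s)f(0)=f(t)f(s)$ for all $s,t>0$, so $f$ is exponential. ∎

For exponential lifespans, uniform births and $s\le G$, the proportion at risk at age $t\le s$ is
$$\{te^{-\theta t}-e^{-\theta s}(1-e^{-\theta t})/\theta\}/(G\alpha),$$
and it decreases for $t>s$. With $\lambda:=1-e^{-\theta s}$, the maximum is at $t=\lambda/\theta$, so
$$\ell=\frac{e^{-\lambda}-1+\lambda}{\theta G\alpha},\qquad\theta G\alpha=\lambda(1-e^{-\theta G}).\tag{6}$$
Hence $\ell=O(s)$ as $s\to0$.

In this model the score is the negative centred lifespan. The observed $T$ and $X-T$ are independent, so the variance of the score is at least that of the observed $T$, which is free of $s$. Thus $L$ stays bounded. By Theorem 3(b), the limit of the bivariate statistic is within $O(\sqrt s)$, in mean, of the limit of the univariate statistic of the birth dates.

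### 5.2 Dependent truncation: FGM copula

The Farlie-Gumbel-Morgenstern (FGM) copula with $|\vartheta|<1$ has density $c=1+\vartheta(1-2u)(1-2v)$, and $\partial_u\partial_v\log c=4\vartheta/c^2$. For either sign of $\vartheta$, the infimum of $2\vartheta/c^3$ is approached as $c\to1+\vartheta$. Hence
$$\beta_C=\frac{2\vartheta}{(1+\vartheta)^3}.$$
For $s<G$, the one-sided critical values of two independent uniforms are thus valid for all margins exactly when $\vartheta\ge0$. For negative $\vartheta$, the factor $\alpha$ keeps the bound near independence. For example, $\vartheta=-0.1$ and $\alpha=0.1$ give the Frank parameter $-0.027$.

With exponential lifespans, uniform births and $s\le G$, the inequality $c\le1+|\vartheta|$ and the calculation leading to (6) give
$$\ell\le(1+|\vartheta|)\,\frac{e^{-\lambda}-1+\lambda}{\theta G\alpha},\tag{7}$$
where $\alpha$ is now the observation probability of the FGM model.

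### 5.3 Example: Enterprise lifespans in Germany

We use the figures reported by Toparkus and Weißbach (2025) for $m=55{,}279$ enterprises, with $G=24$ and $s=3$.

For the product copula, $\hat\theta=0.08261$ and $\alpha=0.0955$, so (6) gives $\ell=0.118$. For the FGM copula, $\hat\theta=0.08172$, $\hat\vartheta=0.10256$ and $\alpha=0.09753$. This gives $\alpha\beta_C=0.015$ and, by (7), $\ell\le0.127$. Table 1 uses $\ell=0.13$ for both models.

**Table 1:** Asymptotic two-sided critical values on the scale of (4)

| Level | 0.10 | 0.05 | 0.01 |
|---|---|---|---|
| Design-free bound (Adler and Brown, via Kuiper's distribution) | 1.75 | 1.86 | 2.10 |
| Theorem 3(a) with $\ell=0.13$ | 1.49 | 1.62 | 1.88 |
| Kolmogorov (lower bound when the parameter is known) | 1.22 | 1.36 | 1.63 |
| Reported simulation, estimated parameter, product copula | 0.93 | 0.99 | 1.15 |
| Reported simulation, estimated parameter, FGM copula | 0.76 | 0.81 | 0.93 |

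On this scale, the reported statistics are $5.34$ and $5.42$. Since $2p_{0.13}(5.34)<10^{-22}$, both rejections follow without simulation. The last two rows show that the bound is conservative when parameters are estimated.

## 6 Conclusion

For a given copula, truncation enters the bound of Theorem 1 only through the observation probability, which shrinks the Frank parameter towards independence. The proof uses nothing about the parallelogram except that both truncation limits are nondecreasing in $T$. It therefore also covers follow-up periods that vary between cohorts, as long as this monotonicity holds.

The sharp statements concern the two one-sided statistics under a fully specified hypothesis. For the two-sided statistic we have the sum bound (1), and with an estimated parameter we have Theorem 3. Whether the orderings of Theorems 1 and 4 hold exactly for these statistics remains open.

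## Appendix A: Proof of Lemma 4.1

(a) Write $g=g_\gamma$ and $\bar g=g_{-\gamma}$. Fix $v\in(0,1)$, abbreviate $a=a(v)$ and $b=b(v)$, and put
$$k(u):=\alpha^{-1}\int_0^uc(\xi,v)\,1_R(\xi,v)\,d\xi .$$
For each $u$, the function $F(u,\cdot)$ is absolutely continuous, with derivative $k(u)$ at almost every $v$. Likewise $H'(v)=k(1)$. Since $g'(r)=e^{-\gamma r}$ and $g(r)=e^{-\gamma r}\bar g(r)$,
$$\partial_v\rho(u,v)=\frac{e^{-\gamma\{F(u,v)+H(v)\}}}{g(H(v))^2}\Big[k(u)\,\bar g(H(v))-k(1)\,\bar g(F(u,v))\Big].$$
It therefore suffices to show that
$$k(u)\,\bar g(H(v))\le k(1)\,\bar g(F(u,v)).\tag{A.1}$$
For $u\le a$, the left side vanishes. For $u\ge b$, the two sides agree, because $b(\cdot)$ is nondecreasing. We consider $a<u<b$ in three steps.

*Step 1: fixed lower boundary.* For $0<\sigma<v$, put
$$J(u,\sigma):=\int_\sigma^v\frac{c(u,w)}{c(u,v)}\,dw .$$
Since $\beta\le\beta_C$,
$$\begin{aligned}\partial_uJ(u,\sigma)&=-\int_\sigma^v\frac{c(u,w)}{c(u,v)}\int_w^v\partial_u\partial_r\log c(u,r)\,dr\,dw\\&\le-\frac{2\beta}{c(u,v)}\int_\sigma^vc(u,w)\int_w^vc(u,r)\,dr\,dw\ =\ -\beta\,J(u,\sigma)\int_\sigma^vc(u,r)\,dr .\end{aligned}$$
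Integrating $\partial_u\log J$ gives, for $u<u'$,
$$J(u',\sigma)\le J(u,\sigma)\exp\Big\{-\beta\int_u^{u'}\!\!\int_\sigma^vc(\xi,r)\,dr\,d\xi\Big\}.\tag{A.2}$$
This is trivial for $\sigma=v$ and extends to $\sigma=0$ by monotone convergence. Note that $J(u,0)$ is finite, since $\int_0^1c(u,w)\,dw\le1$ for every $u$ by Fatou's lemma.

*Step 2: moving lower boundary.* For $u\in(a,b)$, the set of $w\le v$ with $(u,w)\in R$ is an interval with endpoints $\sigma(u):=\inf\{w\mid b(w)\ge u\}$ and $v$. The function $\sigma$ is nondecreasing, and $J$ is nonincreasing in its second argument. So for $a<u<u'<b$, (A.2) implies
$$J(u',\sigma(u'))\le J(u,\sigma(u))\exp\Big\{-\beta\int_u^{u'}\!\!\int_{\sigma(u)}^vc(\xi,r)\,dr\,d\xi\Big\}.$$
Apply this successively to the pieces of a partition of $[u,u']$, and let the mesh tend to zero. As $\sigma$ has at most countably many jumps, dominated convergence shows that the sum of the double integrals tends to
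$$\int_u^{u'}\!\!\int_{\sigma(\xi)}^vc(\xi,r)\,dr\,d\xi=\alpha\{F(u',v)-F(u,v)\}.$$
This is where the factor $\alpha$ enters. With $\gamma=\alpha\beta$, we conclude that
$$\omega(u):=e^{\gamma F(u,v)}J(u,\sigma(u))$$
is nonincreasing on $(a,b)$.

*Step 3: integration.* For almost every $\xi\in(a,b)$, we have $\partial_\xi F(\xi,v)=J(\xi,\sigma(\xi))\,k'(\xi)$, and hence $\partial_\xi\,\bar g(F(\xi,v))=\omega(\xi)k'(\xi)$. Therefore
$$\bar g(F(u,v))\ge\int_a^u\omega k'\ge\omega(u)\,k(u),$$
$$\bar g(H(v))-\bar g(F(u,v))=\int_u^b\omega k'\le\omega(u)\{k(1)-k(u)\}.$$
Multiplying the second line by $k(u)$ and inserting the first gives (A.1).

(b) Let $R=[u_0,u_1]\times[v_0,v_1]$. Only $u_0<u<u_1$ and $v_0<v<v_1$ matter, since elsewhere (A.1) is an equality for almost every $v$. Now $\sigma\equiv v_0$, so Step 1 takes place inside $R$ with the inequality reversed, and $\omega$ is nondecreasing. As $F(u_0,v)=0$, the first inequality of Step 3 is an equality. The other two are reversed, and so is (A.1). ∎

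## Appendix B: Proof of Lemma 4.2

For $0\le h\le y$, let $A(h,y)$ be the event that $\mathbb B$ hits $-h$ by time $\ell$ and afterwards reaches $y-h$. Put $N_y:=\max_{r\le\ell}\{\mathbb B(r)+2yr\}$.

Let $\tau_h$ be the first passage time of a Brownian motion $W$ at $h$, which has the same law as that at $-h$. Let $\varphi_r$ be the $N(0,r)$ density. The strong Markov property and reflection at $y-h$ give
$$P(A(h,y))=\int_{[0,\ell]}\frac{\varphi_{1-r}(2y-h)}{\varphi_1(0)}\,P(\tau_h\in dr)=e^{-2y^2}P(N_y\ge h).\tag{B.1}$$
The last step uses that $\mathbb B(r)+2yr$ is a Brownian motion conditioned to end at $2y$.

Let $k\ge2$, $\eta:=z/k$ and $y:=z-\eta$. If $\Delta_\ell>z$, there are $a\le\ell$ and $b\ge a$ with $\mathbb B(b)-\mathbb B(a)>z$. We may assume $\mathbb B(a)\le0$, since otherwise $a$ can be replaced by $0$. Put $j:=\min\{k-1,\lfloor-\mathbb B(a)/\eta\rfloor\}$. Then $A(j\eta,y)$ occurs: for $j<k-1$ because $\mathbb B(b)>y-j\eta$, and for $j=k-1$ because $\mathbb B(1)=0$. Thus
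$$\{\Delta_\ell>z\}\subset\bigcup_{j=0}^{k-1}A(j\eta,y).$$

For $j\ge1$, we have $A(j\eta,z)\subset A(j\eta,y)\cap A((j-1)\eta,y)$. With (B.1) and $N_y\le N_z$, this yields
$$\begin{aligned}P(\Delta_\ell>z)&\le P(A(0,y))+\sum_{j=1}^{k-1}\big[P(A(j\eta,y))-P(A(j\eta,z))\big]\\&\le e^{-2y^2}+\big(e^{-2y^2}-e^{-2z^2}\big)\,\mathbb E N_z/\eta .\end{aligned}$$
Letting $k\to\infty$ gives $P(\Delta_\ell>z)\le(1+4z\,\mathbb EN_z)\,e^{-2z^2}$.

Write $W(r)=\mathbb B(r)+rW(1)$, with $W(1)$ independent of $\mathbb B$. Jensen's inequality and the known mean of the maximum of a Brownian motion with drift give
$$\mathbb EN_z\le\mathbb E\max_{r\le\ell}\{W(r)+2zr\}=\Big(2z\ell+\frac1{2z}\Big)\Phi(\zeta)+\sqrt\ell\,\varphi(\zeta)-\frac1{4z}.$$
Inserting this bound yields $p_\ell(z)$. ∎
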